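# How many empirical Fourier coefficients are sufficient for a random design regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonparametric regression with $n$ independent uniform predictors on $[0,1]$ and standard Gaussian errors. The empirical coefficients $n^{-1}\sum_i Y_i\varphi_j(X_i)$ are known to be more variable than the observations of the Gaussian location problem. We ask whether some transformation of the first $m$ of them, possibly nonlinear or randomized, can repair this once the sample has been discarded.

For the sine-cosine basis and a periodic Sobolev ball of smoothness $\alpha>1/2$ there is a sharp threshold at $m=2n$. If $\limsup m/n<2$, the deficiency of the coefficients with respect to the location problem tends to its largest possible value, one. If $m>2n$, a classical argument recovers the whole sample. If $\liminf m/n>2$, asymptotic sufficiency also survives rounding to $O(\log^2 n)$ digits. Thus, to first order in $m$, the coefficients become sufficient only when they stop compressing the data.

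For any orthonormal basis and bounded regression function we also find the limiting Fisher information when $m\to\infty$ and $m/n\to0$. In this range nonlinear processing gains nothing to first order.

*Key words:* Nonparametric regression; Random design; Empirical coefficients; Sufficiency; Deficiency; Fisher information.

## 1 Introduction

Orthogonal series methods treat a regression sample as if it were a sequence of independent normal observations of the coefficients of the regression function. Brown and Low (1996) justified this for fixed designs, in the sense of Le Cam's comparison of experiments. Brown, Cai, Low and Zhang (2002) and Reiß (2008) did so for random designs. Brown and Zhao, referred to below as BZ, proposed a direct passage from a random design sample to the sequence problem, based on bin averages.

BZ motivate their construction with a counterexample. Let the $X_i$ be uniform, let $Y_i$ be normal with mean $f(X_i)$ and variance one, and let $\{\varphi_j\}$ be an orthonormal basis. The obvious estimates of the coefficients of $f$ are

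$$\hat Z_j=\frac1n\sum_{i=1}^n Y_i\varphi_j(X_i). \tag{1}$$

They are unbiased, but

$$n\operatorname{Var}\hat Z_j=1+\operatorname{Var}\big(f(X)\varphi_j(X)\big), \tag{2}$$

whereas the location problem requires the value 1. See Section 3.1 of BZ and Efromovich (1999, p. 128).

This shows that the $\hat Z_j$ have the wrong distribution. It does not show that they lack information. The excess variance comes from fluctuations of the design, and the higher coefficients carry traces of the design. They might therefore be used to correct the lower ones. How many must be retained for a complete correction to be possible?

For the first $m$ coefficients we prove the following.

(i) Let $m\to\infty$ and $m/n\to0$. For any basis and bounded $f$, the Fisher information is asymptotically that of the best linear combination of the coefficients (Theorem 4.1).

(ii) Let the basis be the Fourier basis and $\limsup m/n<2$. Over a Sobolev ball, every map from the coefficients to the location problem has worst case total variation error tending to one (Theorem 5.2). Even the weaker property that BZ call asymptotic relative sufficiency fails.

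(iii) For the Fourier basis and $m>2n$ the coefficients are sufficient (Theorem 5.3). If $\liminf m/n>2$ and the smoothness exceeds $1/2$, then $O(\log^2n)$ digits of each are asymptotically sufficient (Theorem 6.1).

The main result is (ii). The sample consists of $2n$ real numbers, so a count of dimensions suggests that fewer coefficients cannot reproduce it. Sufficiency asks for far less than reproduction, however. Remark 5.2 exhibits $o(n)$ other sample averages that are asymptotically sufficient. What has to be shown is that $1.99n$ exact coefficients fail to determine even a single smooth average of the predictors to within $o(n^{-1/2})$.

The proof has two parts. The first shows that an observation with a small response can be hidden. Its contribution to all $m$ coefficients can be cancelled exactly by moving the other predictors and responses, at small cost in total variation. Each observation supplies two adjustable numbers, and this produces the constant 2. The second part turns this property of one observation into a loss of information of order $n$.

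We now comment on earlier work. Coefficients of the form (1) are adequate for rates of convergence; see Kerkyacharian and Picard (2004) for wavelets. Reiß (2008, Section 4.1) notes that $n$ of them *together with the design* are equivalent to the sample, and explains why two natural linear corrections fail. We know of no earlier lower bound that covers all transformations of the coefficients alone.

The exact recovery in (iii) is Prony's classical argument; see Vetterli, Marziliano and Blu (2002). Wu and Verdú (2010) relate recovery from linear measurements to dimension. The stability theory of Moitra (2015) assumes points separated by order $1/m$, which a random design does not provide. Donoho (1992) studies stability on a lattice under density conditions. All of these concern recovery of a signal rather than sufficiency for a parameter of its distribution.

Several of our tools are borrowed. Projecting a score onto single observations goes back to Hájek (1968), and is used by Brown (1982) and Johnson and Barron (2004) in information theoretic proofs of the central limit theorem. Localized integration by parts is standard in Malliavin calculus; see Bally and Caramellino (2014). Multiplying a product over nodes by a rapidly decreasing function of small bandwidth is a familiar device in interpolation theory, and our multiplier is that of Ingham (1934). Bounding a deficiency through a Bayes problem with many coordinates follows Brown and Zhang (1998).

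We treat only the uniform design in one dimension, which is the setting of the counterexample. We do not decide the boundary case in which $m\le 2n$ and $m/n\to2$.

## 2 Formulations

### 2.1 Regression and the location problem

The observations are

$$Y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{3}$$

where the $X_i$ are uniform on $[0,1)$, the $\epsilon_i$ are $N(0,1)$, and all are independent. A generic observation is written $(X,Y)$. We regard $[0,1)$ as a circle, and for a point of the circle $|x|$ is its distance from 0. Thus $2|x|\le|\sin\pi x|\le\pi|x|$.

Let $\{\varphi_j\}$ be an orthonormal basis of $L_2[0,1]$ and $\theta_j=\int f\varphi_j$. In the location problem one observes $\mathbf Z_n=\{Z_{nj}:j\ge1\}$, with independent $Z_{nj}\sim N(\theta_j,1/n)$.

The *Fourier basis* is $\varphi_1=1$, $\varphi_{2l}=\sqrt2\cos2\pi lx$, $\varphi_{2l+1}=\sqrt2\sin2\pi lx$. Its first $m$ elements are trigonometric polynomials of degree at most $m/2$. With this basis the parameter space is

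$$\mathscr F=S_\alpha(B)=\Big\{f:\sum_j j^{2\alpha}\theta_j^2\le B\Big\},\qquad \alpha>1/2,\quad B>0 .$$

Its members are uniformly bounded. We also write $\mathscr C_n(A)$ for the continuously differentiable functions on the circle with $\|f\|_\infty\le A$ and $\|f'\|_\infty\le An$.

### 2.2 The empirical coefficients

Let $m=m(n)$ and $\Phi=(\varphi_1,\dots,\varphi_m)^\top$. Put

$$T_k=\sum_{i=1}^kY_i\Phi(X_i),\qquad \hat{\mathbf Z}_n^{(m)}=T_n/n .$$

The statistician is given only $\hat{\mathbf Z}^{(m)}_n$, or equivalently $T_n$.

## 3 Sufficiency and Information

### 3.1 Deficiency

Write $\mathcal L$ for a probability law and $\|P-Q\|=\sup_E|P(E)-Q(E)|$. The deficiency of an observation $V$ with respect to an observation $V'$ is

$$\delta(V,V')=\inf_{\mathsf K}\ \sup_{f\in\mathscr F}\ \|\mathsf K\mathcal L_f(V)-\mathcal L_f(V')\|,$$

where $\mathsf K$ ranges over randomized maps (Le Cam (1986)). It lies in $[0,1]$. A sequence $V_n$ is *asymptotically sufficient* for $V_n'$ if $\delta(V_n,V'_n)\to0$. The two are *asymptotically equivalent* if this holds in both directions. The asymptotic relative sufficiency of BZ allows $V'_n$ to be replaced by $V'_{n^*}$ with $n^*/n\to1$.

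Our positive results use one known theorem.

**Theorem 3.1** (Reiß (2008, Section 4)). *Over the periodic Sobolev ball $S_\alpha(B)$, $\alpha>1/2$, the sample (3) and $\mathbf Z_n$ are asymptotically equivalent.*

### 3.2 Fisher information

Let $f$ be bounded and $g\in L_2$. The score of the sample along the path $f+tg$ at $t=0$ is

$$U_n=\sum_{i=1}^ns(X_i,Y_i),\qquad s(x,y)=g(x)(y-f(x)).$$

The information in the sample is $n\int g^2$. The score of the statistic $T_n$ is $E(U_n|T_n)$; see Le Cam and Yang (1988). Its information $I_n(f,g)=E[E(U_n|T_n)^2]$ therefore satisfies

$$n\int g^2-I_n(f,g)=\inf_F E\big(U_n-F(T_n)\big)^2 . \tag{4}$$

The infimum may be restricted to bounded measurable $F$.

### 3.3 Reduction to a single observation

Fix $k<n$. Call the first $k$ observations the *reservoir* and the others *probes*. Let $\omega$ consist of $T_k$, possibly followed by one more coordinate, and assume $\omega$ is independent of the probes. For $v\in\mathbb R^m$, the notation $\omega+v$ means that $v$ is added to the first $m$ coordinates. Define

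$$\Delta(x,t)=\|\mathcal L(\omega+t\Phi(x))-\mathcal L(\omega)\|=\Delta(x,-t).$$

This measures how visible an extra observation $(x,t)$ is against the reservoir.

For square integrable $H$ and a probe $i$, let $H_i=E(H|\omega,X_i,Y_i)-E(H|\omega)$. By independence these are projections of $H$ onto mutually orthogonal subspaces. Hence

$$EH^2\ge\sum_{i>k}EH_i^2. \tag{5}$$

Take $H=U_n-F(T_n)$ with $F$ bounded. Averaging over the other probes gives $H_i=s(X_i,Y_i)+\psi(X_i,Y_i,\omega)$, where

$$\psi(x,y,\omega)=F_1(\omega+y\Phi(x))-F_0(\omega) \tag{6}$$

for some bounded $F_0,F_1$ not depending on $i$. Thus, with $(X,Y)$ independent of $\omega$,

$$E\big(U_n-F(T_n)\big)^2\ge(n-k)\,E\big(s(X,Y)+\psi(X,Y,\omega)\big)^2. \tag{7}$$

We know nothing further about $F_0$ and $F_1$, so we eliminate them. Every function of the form (6) satisfies

$$\begin{aligned}&\psi(x,y+t,\omega+y'\Phi(x))-\psi(x,y,\omega+y'\Phi(x))\\&\qquad=\psi(x,y'+t,\omega+y\Phi(x))-\psi(x,y',\omega+y\Phi(x)).\end{aligned} \tag{8}$$

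Also, let $v_{jl}=jy\Phi(x)+ly\Phi(x')$, $j,l\in\{0,1\}$, be the vertices of a parallelogram. Then

$$\sum_{j,l}\psi(x,(-1)^jy,\omega+v_{jl})=\sum_{j,l}\psi(x',(-1)^ly,\omega+v_{jl}), \tag{9}$$

since both sides equal $\sum_{j,l}(F_1-F_0)(\omega+v_{jl})$.

To integrate an identity involving shifts $v_1,\dots,v_r$, let $\mu$ be the largest measure lying below $\mathcal L(\omega)$ and all the $\mathcal L(\omega-v_i)$. Then, for every $G\ge0$,

$$\int G(\cdot+v_i)\,d\mu\le EG(\omega),\qquad 1-\int d\mu\le\sum_i\|\mathcal L(\omega+v_i)-\mathcal L(\omega)\|. \tag{10}$$

**Lemma 3.1** *Assume $\|f\|_\infty\le A$ and $0<\eta\le1$. Assume $\Delta(x,t)\le\gamma$ for all $x$ and $|t|\le\eta$. Let*

$$e(x,y,\omega)=u(x)\,\ell(\omega+y\Phi(x))+g(x)y+\psi(x,y,\omega),$$

*where $u,g\in L_2$, $0\le\ell\le1$ and $\psi$ has the form (6). Then, with $\phi$ the standard normal density,*

$$E\,e(X,Y,\omega)^2\ge\frac{\eta\,\phi(A+1)}{16}\,\operatorname{Var}u(X)\,\big(E\ell(\omega)^2-4\gamma\big).$$

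*Proof:* Fix $x,x'$ and $0\le y\le\eta$. Form the difference of the two sides of (9) with $e$ in place of $\psi$. The terms in $\psi$ and $g$ cancel, leaving

$$\sum_{j,l}\big\{e(x,(-1)^jy,\omega+v_{jl})-e(x',(-1)^ly,\omega+v_{jl})\big\}=(u(x)-u(x'))\sum_{j,l}\ell(\omega+v_{jl}).$$

So $(u(x)-u(x'))^2\ell(\omega)^2$ is at most 8 times the sum of the squares of the eight values of $e$. Put $\mathcal E(x,y)=Ee(x,y,\omega)^2$. By (10),

$$(u(x)-u(x'))^2\int\ell^2d\mu\le16\sum_\pm\{\mathcal E(x,\pm y)+\mathcal E(x',\pm y)\}. \tag{11}$$

The three nonzero shifts move $\mathcal L(\omega)$ by at most $\gamma$, $\gamma$ and $2\gamma$. Hence $\int\ell^2d\mu\ge E\ell^2-4\gamma$. Integrating (11) over $x,x'$ and $y$ gives

$$2\eta\operatorname{Var}u(X)\,(E\ell^2-4\gamma)\le32\int_0^1\!\!\int_{-\eta}^\eta\mathcal E(x,y)\,dy\,dx .$$

The density of $(X,Y)$ is at least $\phi(A+1)$ on this region. □

## 4 Few Coefficients, General Basis

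We begin with $m=o(n)$. Here the reservoir's errors alone conceal a probe, and the limiting information can be found exactly.

**Theorem 4.1** *Let $\{\varphi_j\}$ be any orthonormal basis, $f$ bounded and $g\in L_2$. If $m\to\infty$ and $m/n\to0$, then*

$$\frac{I_n(f,g)}n\longrightarrow J(f,g)=\int\frac{g^2}{1+f^2}+\Big(\int\frac{fg}{1+f^2}\Big)^2\Big/\int\frac1{1+f^2}. \tag{12}$$

**Remark 4.1:** If $f\equiv a$ and $\int g=0$, the fraction of information retained is $1/(1+a^2)$. The inflation in (2) is then exactly the loss. The theorem uses no normal approximation to the joint law of the $m$ coefficients.

*Proof:* For $b\in L_2$, the variable $b(X)Y$ has variance $\int b^2(1+f^2)-(\int bf)^2$. Its covariance with $s(X,Y)$ is $\int bg$. Inverting this rank one perturbation of a multiplication operator gives

$$\min_{c\in\mathbb R,\ b\in L_2}E\big(s(X,Y)+c+b(X)Y\big)^2=\int g^2-J(f,g). \tag{13}$$

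Affine $F$ in (4) allow every $b$ in the span of $\varphi_1,\dots,\varphi_m$. Since $m\to\infty$, it follows that $\liminf I_n/n\ge J$.

For the reverse inequality take $k=\lceil\sqrt{mn}\,\rceil$ and $\omega=T_k$. Given the predictors, $T_k$ is normal with covariance $G=\sum_{i\le k}\Phi(X_i)\Phi(X_i)^\top$. Let $\lambda$ be the leverage of the last row in the matrix with rows $\Phi(X_1)^\top,\dots,\Phi(X_k)^\top,\Phi(X)^\top$. The leverages are exchangeable and sum to at most $m$, so $E\lambda\le m/k$.

If $\lambda<1$, then $\Phi(X)$ is in the range of $G$ and $\Phi(X)^\top G^+\Phi(X)=\lambda/(1-\lambda)$. A shift by $t\Phi(X)$ therefore moves the conditional law by at most

$$\min\big\{1,\,|t|\sqrt{\lambda/(1-\lambda)}\big\}\le\sqrt{(1+t^2)\lambda}.$$

The last bound is trivially valid when $\lambda=1$. Consequently

$$\int_0^1\Delta(x,t)\,dx\le\sqrt{(1+t^2)m/k}\longrightarrow0. \tag{14}$$

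Choose bounded $F$ within 1 of the infimum in (4), and let $\psi_n$ be the corresponding function (6). By (7),

$$E(s+\psi_n)^2\le\int g^2-I_n/n+o(1). \tag{15}$$

In particular $E\psi_n^2$ is bounded. Put $\bar\psi_n(x,y)=E\psi_n(x,y,\omega)$ and $\mathcal E_n(x,y)=E\psi_n(x,y,\omega)^2$. Pass to a subsequence on which $I_n/n$ tends to its upper limit and $\bar\psi_n$ converges weakly in $L_2(\mathcal L(X,Y))$, say to $\bar\psi$.

Each of (8) and (9) has the form $\sum_i\pm\psi_n(x_i,y_i,\omega+v_i)=0$. Let $\mu$ be the associated measure and $1-d_n$ its mass. The image of $\mu$ under the shift $v_i$ falls short of $\mathcal L(\omega)$ by a measure of mass $d_n$. Integrate the identity against $\mu$ and use the Cauchy-Schwarz inequality to get

$$\Big|\sum_i\pm\bar\psi_n(x_i,y_i)\Big|\le d_n^{1/2}\sum_i\mathcal E_n(x_i,y_i)^{1/2}.$$

The density of $(X,Y)$ is bounded below on bounded sets. So (10) and (14) show that the right side tends to zero in $L_1$ on every bounded set of $(x,x',y,y',t)$. Hence, almost everywhere,

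$$\bar\psi(x,y+t)-\bar\psi(x,y)=\bar\psi(x,y'+t)-\bar\psi(x,y'),$$

$$\bar\psi(x,y)+\bar\psi(x,-y)=\bar\psi(x',y)+\bar\psi(x',-y).$$

Apply $\partial_y\partial_t$ to the first equation, in the sense of distributions. This gives $\bar\psi(x,y)=c(x)+b(x)y$. The second equation shows that $c$ is constant, and then $b\in L_2$. By Jensen's inequality, weak lower semicontinuity and (13), $\liminf E(s+\psi_n)^2\ge\int g^2-J$. With (15) this gives $\limsup I_n/n\le J$. □

## 5 Main Results, Fourier Basis

From here on $\{\varphi_j\}$ is the Fourier basis, except in Remark 5.1. Fix $0<\nu<1$.

### 5.1 Concealing a small response

When $m>k$ the law of $T_k$ given the predictors is singular, and the argument for (14) is unavailable. The predictors must be moved as well. The next lemma is the central estimate of the paper. It is proved in Section 7.

**Lemma 5.1** *Given $A<\infty$ and $\gamma>0$ there is $\eta=\eta(\nu,A,\gamma)\in(0,1]$ with the following property. Let $m\le(2-\nu)k$ and $f,u\in\mathscr C_k(A)$. Let $\xi$ be an independent $N(0,1)$ variable and*

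$$\omega=\Big(T_k,\ \xi+\sum_{j\le k}u(X_j)\Big). \tag{16}$$

*Then $\Delta(x,t)\le\gamma$ for all $x$ and $|t|\le\eta$.*

It is essential that $\eta$ does not depend on $k$. For $m\le(2-\nu)n$ and $n\ge8/\nu$ we shall take $k=\lceil(1-\nu/4)n\rceil$. Then

$$m\le(2-\nu/2)k,\qquad n-k\ge\nu n/8,\qquad \mathscr C_n(A)\subset\mathscr C_k(2A). \tag{17}$$

So the lemma applies, with $\nu/2$ and $2A$, and a fixed fraction of the sample is left over as probes.

### 5.2 Loss of information

**Theorem 5.1** *There is $c=c(\nu,A)>0$ such that, whenever $n\ge8/\nu$, $m\le(2-\nu)n$, $f\in\mathscr C_n(A)$ and $g\in L_2$,*

$$\frac{I_n(f,g)}n\le\int g^2-c\operatorname{Var}\big(f(X)g(X)\big). \tag{18}$$

*Proof:* Take $k$ as in (17) and $\omega=T_k$. Lemma 5.1, with its last coordinate discarded, supplies $\eta$ for $\gamma=1/8$. The function $s+\psi$ in (7) has the form required in Lemma 3.1, with $u=-fg$ and $\ell\equiv1$. Combining (4), (7), (17) and that lemma gives (18) with $c=\nu\eta\,\phi(A+1)/256$. □

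**Remark 5.1:** The threshold depends on the basis. For the Haar basis and any $\kappa<\infty$, (18) holds for $m\le\kappa n$, $\|f\|_\infty\le A$ and $n\ge4$, with $c=c(\kappa,A)$.

To see this, increase $m$ to a power of two and take $k=\lceil n/2\rceil$. Then $T_k$ is equivalent to the sums of the responses in $m$ equal bins. The bins containing $x$ and $x'$ are both occupied with probability at least some $c_\kappa>0$. Given such a design, the three shifts in (9) with $y\le1/4$ move the normal law of the bin sums by less than $1/2$ in total. Hence $\int d\mu\ge c_\kappa/2$ in (11), and the proof continues as before.

### 5.3 The main theorem

**Theorem 5.2** *Let $\mathscr F=S_\alpha(B)$ and $m\le(2-\nu)n$. For every $\gamma>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\delta\big(\hat{\mathbf Z}_n^{(m)},\mathbf Z_{n^*}\big)\ge1-\gamma\qquad\text{whenever } n^*\ge(1-c)n .$$

*In particular, $\delta(\hat{\mathbf Z}_n^{(m)},\mathbf Z_{n^*})\to1$ if $n^*/n\to1$.*

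**Remark 5.2:** The obstacle is the kind of statistic retained. Let $m$ be odd, with $m=o(n)$ and $nm^{-2\alpha}\to0$. Replacing $f\in\mathscr F$ by its first $m$ Fourier terms changes the law of the sample by $O(\sqrt n\,m^{-\alpha})$. For the truncated function, the likelihood depends only on $\hat{\mathbf Z}_n^{(m)}$ and the averages $n^{-1}\sum_i\varphi_j(X_i)$, $j<2m$. These $o(n)$ numbers are therefore asymptotically sufficient for the sample.

**Remark 5.3:** The proof uses only finitely many coefficients of $f$ at a time, near a nonzero constant function. No degree of smoothness lowers the threshold.

A bound in mean square, such as (18), does not by itself force the deficiency to one. We need to know that averages of the predictors remain uncertain with high probability.

**Lemma 5.2** *Given $A<\infty$ and $\gamma>0$ there are $\rho>0$ and $n_0$, depending only on $\nu,A,\gamma$, with the following property. Let $n\ge n_0$, $m\le(2-\nu)n$, $f,u\in\mathscr C_n(A)$ and $\operatorname{Var}u(X)=1$. Put $D_n=n^{-1/2}\sum_{i\le n}u(X_i)$. Then every possibly randomized function $d$ satisfies*

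$$P_f\big(|D_n-d(T_n)|\le\rho\big)\le\gamma .$$

*Proof:* By conditioning on the randomization we may assume $d$ is nonrandom. Take $k$ as in (17) and $\omega$ as in (16). Let $\eta$ be given by Lemma 5.1 with $\gamma^2/32$ in place of $\gamma$.

Choose a smooth $\Psi$ with $0\le\Psi'\le1$, $\Psi'=1$ on $[-2\rho,2\rho]$, $|\Psi|\le3\rho$ and $|\Psi''|\le C/\rho$. Adjoin one more probe $(X_{n+1},Y_{n+1})$ and, with the same function $d$, set

$$H=\sqrt n\,\Psi\Big(n^{-1/2}\Big\{\xi+\sum_{i\le n+1}u(X_i)\Big\}-d(T_{n+1})\Big).$$

Then $EH^2\le9\rho^2n$. By (5), (17) and symmetry, $EH_i^2\le72\rho^2/\nu$ for each probe.

For a fixed value $\omega=(z,z_0)$ define

$$\Lambda(\omega,t)=E\,\Psi\Big(t+n^{-1/2}\Big\{z_0+\sum_{k<i\le n}u(X_i)\Big\}-d(z+T_n-T_k)\Big),$$

and let $\ell(\omega)=\partial_t\Lambda(\omega,0)\in[0,1]$. There are $n-k$ probes other than $i$, so

$$E(H|\omega,X_i,Y_i)=\sqrt n\,\Lambda\big(\omega+Y_i\Phi(X_i),\,n^{-1/2}u(X_i)\big).$$

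Taylor's formula in $t$ shows that $H_i$ is within $CA^2/(\rho\sqrt n)$ of a function $e(X_i,Y_i,\omega)$ as in Lemma 3.1. Here $g=0$, $F_1=\sqrt n\Lambda(\cdot,0)$ and $F_0=E(H|\omega)$. That lemma gives

$$E\ell(\omega)^2\le\gamma^2/8+C_1\{\rho^2+(n\rho^2)^{-1}\},\qquad C_1=C_1(\nu,A,\gamma).$$

Choose $\rho$ and then $n_0$ so that the right side is at most $\gamma^2/4$ and $\rho\sqrt{n_0}\ge1$. Then

$$\frac\gamma2\ge E\ell(\omega)=E\Psi'\big(D_n+n^{-1/2}\xi-d(T_n)\big)\ge P(|\xi|\le1)\,P\big(|D_n-d(T_n)|\le\rho\big).$$

Since $P(|\xi|\le1)>1/2$, the lemma follows. □

*Proof of Theorem 5.2:* Increasing $m$ can only decrease the deficiency, so take $m=\lfloor(2-\nu)n\rfloor$. Fix $0<a\le1$ with $a^2<B$. Let $\rho$ be given by Lemma 5.2 for $A=2$ and $\gamma/2$. Put $\beta=a^2\rho^2/16$ and define $c$ by $(1-c)^{-1}=1+2\beta$.

Now fix an integer $K$. None of the preceding constants depends on it. Let $\mathbf g=(\varphi_2,\dots,\varphi_{K+1})^\top$ and consider the prior

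$$f_\tau=a+n^{-1/2}\tau^\top\mathbf g,\qquad\tau\sim N(0,I_K).$$

With prior probability tending to one, $f_\tau\in\mathscr F\cap\mathscr C_n(2)$. Say that an estimate $\hat\tau$ *succeeds* if $\|\hat\tau-\tau\|^2\le(\frac12+\beta)K$.

In the location problem use $\hat\tau_j=\sqrt n\,Z_{n^*,j+1}/2$. Its errors are independent, centered and normal, with variance $(1+n/n^*)/4\le(1+\beta)/2$. By Chebyshev's inequality it succeeds with probability at least $1-C_\beta/K$.

Next let $\hat\tau$ be any randomized function of $T_n$. Put

$$\mathbf U=n^{-1/2}\sum_i\mathbf g(X_i)(Y_i-a),\qquad G=n^{-1}\sum_i\mathbf g(X_i)\mathbf g(X_i)^\top.$$

Given the whole sample, $\tau$ is normal with mean $(I+G)^{-1}\mathbf U$ and covariance $(I+G)^{-1}$. Since $G\to I$ in probability and $\mathbf U=O_p(1)$,

$$\tau-\hat\tau=V+\zeta/\sqrt2+o_p(1),\qquad V=\mathbf U/2-\hat\tau, \tag{19}$$

where $\zeta\sim N(0,I_K)$ is independent of $V$.

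For large $n$ the vector $\sum_i\mathbf g(X_i)Y_i$ is part of $T_n$. Hence $V_j=-\frac a2(D_n-d_j(T_n))$, where $D_n$ is formed with $u=\varphi_{j+1}\in\mathscr C_n(2)$ and $d_j$ is a randomized function. Lemma 5.2, applied for each $\tau$, gives $P(|V_j|\le a\rho/2)\le\gamma/2+o(1)$. By Markov's inequality, with probability at least $1-\gamma-o(1)$, at least half of the $|V_j|$ exceed $a\rho/2$. In that case $\|V\|^2\ge2\beta K$.

Given such a $V$, the variable $\|V+\zeta/\sqrt2\|^2$ has mean $\|V\|^2+K/2$ and variance $2\|V\|^2+K/2$. It is therefore below $(\frac12+\frac32\beta)K$ with probability at most $C_\beta/K$. By (19), $\hat\tau$ succeeds with probability at most $\gamma+C_\beta/K+o(1)$, uniformly in the choice of $\hat\tau$.

Any randomized map from $T_n$ to the location problem, followed by the first estimate, is such a $\hat\tau$. Comparing the two success probabilities gives

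$$\liminf\delta\big(\hat{\mathbf Z}_n^{(m)},\mathbf Z_{n^*}\big)\ge1-\gamma-2C_\beta/K .$$

Let $K\to\infty$. □

### 5.4 The converse

**Theorem 5.3** *If $m\ge2n+1$, then $\hat{\mathbf Z}_n^{(m)}$ is sufficient for the sample. Hence it is asymptotically equivalent to $\mathbf Z_n$ over $S_\alpha(B)$, $\alpha>1/2$.*

*Proof:* This is Prony's argument. Almost surely the $X_i$ are distinct and the $Y_i$ are nonzero. Suppose two such samples have the same $T_n$. The difference of their measures $\sum_i y_i\delta_{x_i}$ has at most $2n$ atoms and annihilates $e^{2\pi ilx}$ for $|l|\le n$. A Vandermonde determinant shows that it is zero.

Thus $T_n$ is a one-to-one Borel function of the sample arranged by increasing $X_i$, and so has a Borel inverse. The second assertion follows from Theorem 3.1. □

## 6 Rounded Coefficients

Prony's inversion can be very ill conditioned. One might therefore suspect that the threshold is an artifact of exact arithmetic. The next result, proved in Section 7, shows that it is not.

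**Theorem 6.1** *Let $m\ge(2+\nu)n$. Round each coordinate of $\hat{\mathbf Z}_n^{(m)}$ to the nearest multiple of $h=\exp(-\log^2n)$. The rounded vector is asymptotically equivalent to $\mathbf Z_n$ over $S_\alpha(B)$, $\alpha>1/2$.*

Theorem 5.2 applies all the more to rounded coefficients. The constant 2 is thus the same at this precision as at infinite precision. We make no claim about the cost of computing the map.

## 7 Proofs

Two preliminary lemmas are used for both Lemma 5.1 and Theorem 6.1.

**Lemma 7.1** *For $0<\kappa\le1$ and $k\ge1$ there is a real trigonometric polynomial $R$ of degree less than $\kappa k$ with $R(0)=1$ and*

$$|R(x)|+|R'(x)|/k\le C\exp\{-c(k|x|)^{3/4}\}. \tag{20}$$

*The positive constants $c,C$ depend only on $\kappa$.*

*Proof:* Let

$$q(t)=\prod_{i\ge1}\frac{\sin(ti^{-4/3})}{ti^{-4/3}}.$$

This is the characteristic function of a variable bounded by $\sum i^{-4/3}<4$, so $|q'|\le4$. For $|t|\ge1$, keep only the first $N=\lfloor|t|^{3/4}\rfloor$ factors. This gives $|q(t)|\le(N!/N^N)^{4/3}\le Ce^{-N}$. Hence $q^2$ and its derivative are bounded by $C\exp(-|t|^{3/4})$.

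Put $R_0(x)=\sum_{l\in\mathbb Z}q^2(\kappa k(x+l)/2)$. The function $q^2$ is the Fourier transform of a density supported in $(-8,8)$. By Poisson summation, $R_0$ has degree at most $2\kappa k/\pi$. Also $R_0(0)\ge1$. Set $R=R_0/R_0(0)$. The bound (20) follows on summing, since $|x+l|\ge\max(|x|,|l|/2)$ for real $x\in[-\frac12,\frac12]$. □

**Lemma 7.2** *Let $L(x)=\log\max(|\sin\pi x|,b)$, where $0\le b<1$. There is an absolute constant $C_0$ such that, for all $k,x,x'$ and $v>0$,*

$$P\Big(\Big|\sum_{l\le k}\{L(x-X_l)-L(x'-X_l)\}\Big|>C_0\big(v+\sqrt{k|x-x'|v}\,\big)\Big)\le2e^{-v}.$$

*Proof:* Assume $d=|x-x'|>0$. A summand $D$ has mean zero by rotation invariance. It satisfies $e^{|D|}\le1+2d/\varrho$, where $\varrho=\min(|x-X|,|x'-X|)$ has density at most 4. Therefore

$$ED^2e^{|D|/2}\le4d\int_0^\infty(1+2/r)^{1/2}\log^2(1+2/r)\,dr=Cd.$$

It follows that $Ee^{tD}\le\exp(Ct^2d)$ for $|t|\le1/2$. Apply Chernoff's bound with $|t|=\min\{1/2,\sqrt{v/(kd)}\}$. □

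At distance $r/k$, then, a product over the design fluctuates by a factor of roughly $\exp(\sqrt r)$. The multiplier $R$ decays like $\exp(-cr^{3/4})$ and overcomes this, however small $\kappa$ is.

**Proof of Lemma 5.1:** We give the argument for $x=0$. For general $x$, measure all predictors from $x$. Constants depend only on $\nu$ and $A$. Let $R$ be given by Lemma 7.1 with $\kappa=\nu/2$. Let $\mathcal O$ be the open set of configurations $(x_j,y_j)_{j\le k}$ in which the $x_j$ are distinct and nonzero and the $y_j$ are nonzero. It has probability one.

*Step 1: An interpolation formula.* On $\mathcal O$ define

$$\Pi_j=\prod_{l\ne j}\frac{\sin^2\pi x_l}{\sin^2\pi(x_j-x_l)},\qquad\sigma_j=\sum_{l\ne j}\pi\cot\pi(x_j-x_l),\qquad s_j=\frac{\sin2\pi x_j}{2\pi},$$

$$a_j=\Pi_j\{R(x_j)-s_jR'(x_j)+2\sigma_js_jR(x_j)\},\qquad b_j=-\Pi_js_jR(x_j).$$

We claim that every trigonometric polynomial $p$ of degree at most $m/2$ satisfies

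$$p(0)=\sum_{j\le k}\{a_jp(x_j)+b_jp'(x_j)\}. \tag{21}$$

Consider the meromorphic function of period one

$$z\longmapsto\pi\cot(\pi z)\,p(z)R(z)\prod_{l\le k}\frac{\sin^2\pi x_l}{\sin^2\pi(z-x_l)}.$$

The degree of $pR$ is less than $k$, so this function tends to zero as $|\operatorname{Im}z|\to\infty$. Its residues in a period strip therefore sum to zero. The residue at 0 is $p(0)$. Since $\sin^2\pi t=\pi^2t^2(1+O(t^2))$, the residue at $x_j$ is

$$\frac{\sin^2\pi x_j}{\pi}\,\frac d{dz}\Big[\cot(\pi z)\,p(z)R(z)\prod_{l\ne j}\frac{\sin^2\pi x_l}{\sin^2\pi(z-x_l)}\Big]_{z=x_j}=-a_jp(x_j)-b_jp'(x_j).$$

This proves (21).

Define a vector field in the variables $(x_j,y_j)_{j\le k}$ and $\xi$ by

$$W=\sum_{j\le k}\Big\{a_j\,\partial_{y_j}+\frac{b_j}{y_j}\big(\partial_{x_j}-u'(x_j)\,\partial_\xi\big)\Big\}.$$

Applying (21) to each $\varphi_i$, $i\le m$, shows that

$$W\omega=(\Phi(0),0). \tag{22}$$

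Motion along $W$ thus has exactly the effect on $\omega$ of adding a response at 0.

*Step 2: A function controlling $W$.* Put $r_j=k|x_j|$ and

$$w_j=\exp\{-(1+k^2\sin^2\pi x_j)^{1/3}\},$$

$$N_j=1+y_j^2+y_j^{-2}+k^{-2}\Big\{\sigma_j^2+\csc^2\pi x_j+\sum_{l\ne j}\csc^2\pi(x_j-x_l)\Big\},$$

$$\Gamma_j=w_j\Pi_jN_j^2,\qquad\Gamma=\sum_{j\le k}\Gamma_j.$$

We have $|s_j|\le r_j/k$, $|\sigma_j|\le kN_j^{1/2}$ and $\partial_{x_j}\Pi_j=-2\sigma_j\Pi_j$. Also $(1+r_j)\exp(-cr_j^{3/4})\le Cw_j$, because $3/4>2/3$. So (20) gives

$$|a_j|+k|b_j|+|\partial_{x_j}b_j|\le Cw_j\Pi_jN_j^{1/2}. \tag{23}$$

Let $P=\phi(\xi)\prod_j\phi(y_j-f(x_j))$ be the joint density. Since $a_j$ does not depend on $y_j$,

$$\frac{\operatorname{div}(PW)}P=\sum_j\Big\{\frac{\partial_{x_j}b_j}{y_j}+(y_j-f(x_j))\Big(\frac{b_jf'(x_j)}{y_j}-a_j\Big)+\frac{\xi\,b_ju'(x_j)}{y_j}\Big\}.$$

Both $|y_j|$ and $|y_j|^{-1}$ are at most $N_j^{1/2}$, and $|f'|,|u'|\le Ak$. Hence (23) yields

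$$|\operatorname{div}(PW)|\le C(1+|\xi|)\,\Gamma P. \tag{24}$$

We next show that, for all $j$ and $l$,

$$|\partial_{x_l}\log\Gamma_j|\le CkN_l,\qquad|\partial_{y_l}\log\Gamma_j|\le CN_l. \tag{25}$$

The quantities $|\csc\pi x_l|$ and $|\csc\pi(x_l-x_i)|$, $i\ne l$, are all at most $kN_l^{1/2}$. We take the factors of $\Gamma_j$ in turn.

- The derivative of $\log w_j$ is at most $Ck$ in absolute value.
- The derivative $\partial_{x_l}\log\Pi_j$ is $-2\sigma_l$ if $l=j$, and $2\pi\{\cot\pi x_l+\cot\pi(x_j-x_l)\}$ otherwise. Both are bounded by $CkN_l^{1/2}$.
- Each cosecant term of $N_j$ has logarithmic derivative in $x_l$ bounded by $2\pi kN_l^{1/2}$.
- We have $|\partial_{x_l}\sigma_j|\le\pi^2k^2N_l$, and so $|\partial_{x_l}(\sigma_j^2/k^2)|\le2\pi^2kN_lN_j$.
- The terms $y_l^{\pm2}$ have logarithmic derivative in $y_l$ bounded by $2N_l^{1/2}$.

This proves (25). The bounds do not depend on $j$, so they hold for $\log\Gamma$ too. With (23),

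$$|W\log\Gamma|\le C\sum_l\big(|a_l|+k|b_l/y_l|\big)N_l\le C\Gamma. \tag{26}$$

Finally, each set $\{\Gamma\le M\}$ lies in a compact subset of $\mathcal O$. Let $x_l$ be the predictor nearest to 0. Then $|\sin\pi(x_l-x_i)|\le2|\sin\pi x_i|$, so $\Pi_l\ge4^{-k}$. Hence $N_l$ is bounded in terms of $k$ and $M$. This keeps $x_l$, and so every predictor, away from 0. All the $\Pi_j$ are then bounded below, and all the $N_j$ are bounded above.

*Step 3: $\Gamma$ is bounded in probability, uniformly in $k$ and $f$.* Given $X_j$, the variables $\cot\pi(X_j-X_l)$, $l\ne j$, are independent standard Cauchy. Their average is again standard Cauchy. Moreover, for $t\ge1$,

$$P\Big(\sum_{l\ne j}\cot^2\pi(X_j-X_l)>k^2t^2\,\Big|\,X_j\Big)\le k\,E\min\Big(1,\frac{\cot^2\pi X}{k^2t^2}\Big)\le\frac Ct .$$

Given $X_j$, the response $Y_j$ has a bounded density and a bounded second moment. Since $\csc^2=1+\cot^2$, the variable $N_j^\circ=N_j-k^{-2}\csc^2\pi X_j$ satisfies $P(N_j^\circ>t^2|X_j)\le C/t$.

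Fix $t_0>1$ and put $t_j=t_0(1+r_j)^2$. Call $j$ *bad* if

$$r_j<1/t_0,\quad\text{or}\quad N_j^\circ>t_j^2,\quad\text{or}\quad\log\Pi_j>2C_0\big(\log t_j+\sqrt{r_j\log t_j}\,\big).$$

By the preceding bound and Lemma 7.2, the last two events have conditional probability at most $C/t_j$ given $X_j$. Each $r_j$ has density $2/k$ on $[0,k/2]$. So $E\sum_j(1+r_j)^{-2}\le2$, and the expected number of bad indices is at most $C/t_0$.

If $j$ is not bad, then $N_j\le t_j^2+t_0^2$. Since $w_j\le\exp(-r_j^{2/3})$, it follows that $\Gamma_j\le C(t_0)(1+r_j)^{-2}$. Markov's inequality gives

$$P(\Gamma>M)\le C/t_0+2C(t_0)/M.$$

We can therefore fix $M=M(\nu,A,\gamma)$ with $P(\Gamma>M)\le\gamma/2$.

*Step 4: Integration by parts.* Let $\chi=\chi_0(\Gamma/M)$. Here $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. By Step 2, $\chi$ has compact support in $\mathcal O$. By (24) and (26),

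$$|\operatorname{div}(\chi PW)|\le CM(1+|\xi|)P.$$

Let $F$ be smooth and compactly supported, with $0\le F\le1$, and write $F_t=F(\omega+t\Phi(0))$. By (22), $\partial_tF_t=WF_t$. Integration by parts produces no boundary terms, so

$$\Big|\frac d{dt}E(\chi F_t)\Big|=|E(\chi\,WF_t)|=\Big|\int F_t\operatorname{div}(\chi PW)\Big|\le CM .$$

Thus $|EF_t-EF_0|\le\gamma/2+CM|t|$. Such $F$ determine the total variation distance. The lemma follows with $\eta=\min\{1,\gamma/(2CM)\}$. □

**Proof of Theorem 6.1:** The rounded vector is a function of the sample. By Theorem 3.1 it is enough to show that it is asymptotically sufficient for the sample. For large $n$ we may discard coefficients and assume $m=2M+1$, with $M=\lfloor(1+\nu/4)n\rfloor$. Let $R$ be given by Lemma 7.1 with $k=n$ and $\kappa=\nu/4$.

For a configuration $(x_j,y_j)_{j\le n}$ put $Q(x)=\sum_j\log\max(|\sin\pi(x-x_j)|,n^{-4})$. Call the configuration *regular* if $|x_i-x_j|\ge n^{-3}$ for $i\ne j$, if $n^{-2}\le|y_j|\le n$ for all $j$, and if

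$$|Q(x)-Q(x')|\le C_2\big(\log n+\sqrt{n|x-x'|\log n}\,\big)\quad\text{for all }x,x'. \tag{27}$$

For a suitable absolute $C_2$, the sample is regular with probability tending to one, uniformly over $\mathscr F$. The first two conditions follow from union bounds. For (27), apply Lemma 7.2 with $v=11\log n$ to all pairs from a grid of $n^5$ equally spaced points, and use that $Q$ has Lipschitz constant at most $\pi n^5$.

Suppose two regular configurations $(x_j,y_j)$ and $(\tilde x_j,\tilde y_j)$ have the same rounded coefficients. Then every real trigonometric polynomial $p$ of degree at most $M$ satisfies

$$\Big|\sum_jy_jp(x_j)-\sum_j\tilde y_jp(\tilde x_j)\Big|\le n\sqrt m\,h\,\|p\|_\infty. \tag{28}$$

Below, $K_n$ denotes a quantity $\exp(C\log^{3/2}n)$, where $C=C(\nu)$ may change from one occurrence to the next.

Fix $i$, and let $\tilde x_{i'}$ be a point of the second configuration nearest to $x_i$. Put

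$$q(x)=R(x-x_i)\prod_{j\ne i}\sin\pi(x-x_j)\prod_{j\ne i'}\sin\pi(x-\tilde x_j).$$

This has degree at most $M-1$. At $x=x_i$ every sine factor is at least $n^{-4}$ in absolute value. Hence

$$|q(x_i)|\ge e^{Q(x_i)+\tilde Q(x_i)},\qquad|q(x)|\le n^8|R(x-x_i)|\,e^{Q(x)+\tilde Q(x)}.$$

Now $\sup_{r\ge0}\{2C_2\sqrt{r\log n}-cr^{3/4}\}=O(\log^{3/2}n)$. So (20) and (27) show that $\|q\|_\infty\le K_n$ after normalizing to $q(x_i)=1$.

First take $p(x)=q(x)\sin^2\pi(x-\tilde x_{i'})$ in (28). Only the term at $x_i$ remains, and we obtain $|x_i-\tilde x_{i'}|\le K_nh^{1/2}$. Next take $p=q$. This gives $|y_i-\tilde y_{i'}q(\tilde x_{i'})|\le K_nh$. Bernstein's inequality $\|q'\|_\infty\le2\pi M\|q\|_\infty$ then yields $|y_i-\tilde y_{i'}|\le K_nh^{1/2}$.

For large $n$ both errors are below $h^{1/3}$, and the separation condition makes $i\mapsto i'$ a bijection. The two configurations therefore agree to within $h^{1/3}$ in every coordinate, up to order.

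We can now describe the randomized map. For each of the countably many rounded vectors, select a regular configuration producing it, or an arbitrary configuration if there is none. Put it in random order. Add independent uniform variables on $[0,h^{1/4}]$ to all $2n$ coordinates, reducing predictors modulo one.

If the true sample is regular, the conditional law of the output is within $2nh^{1/12}$ of the law obtained by permuting and perturbing the true sample. The perturbation changes the law of one observation by at most

$$h^{1/4}+\sup_{0\le t\le h^{1/4}}\|f(\cdot+t)-f\|_2\le Ch^{1/8},$$

because $\|f(\cdot+t)-f\|_2^2\le Ct\sum_jj\theta_j^2\le CBt$. The total error is at most

$$P_f(\text{the sample is not regular})+2nh^{1/12}+Cnh^{1/8},$$

which tends to zero uniformly over $\mathscr F$. □
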